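# EXACT RECOVERY OF CONTINUOUS GAUSSIAN MIXTURES WITH AN UNKNOWN ANALYTIC MEAN–VARIANCE LAW

Claude

*Autonomous unpublished manuscript*

A mixture of Gaussian distributions is considered in which the variance has an arbitrary distribution on a known compact interval, and the mean is an unknown analytic function on that interval. Such a density can have many other representations as a Gaussian mixture. It is proved that, among all those supported in a given box, the true one is the unique maximizer of a sufficiently high exponential moment of the variance. The kernel and the mixing distribution are therefore recovered together by a linear program. From $N$ unreplicated observations, the mean function is estimated in $L^2$ of the mixing distribution at the rate $N^{-\omega/4+o(1)}$, where $\omega\in(0,1]$ measures its domain of analyticity. This exponent is minimax optimal, whereas the optimal Wasserstein rate for the mixing distribution is $1/\log N$. The results hold in any dimension, provided that a known set of coordinates is conditionally independent and all other parameters are analytic functions of their variances.

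*AMS subject classifications.* Primary 62G05, 60E05; secondary 35K05, 90C05.

*Key words and phrases.* Mixture of Gaussian distributions, unknown kernel, convex relaxation, heat equation, minimax rate.

## 1. Problem statement

We study the recovery of both $\lambda$ and $\mu$ from the density

$$f(x)=\int_D \mathcal N(x;\lambda(v))\,\mu(dv),\qquad x\in\mathbb R^p, \tag{1.1}$$

or from a sample drawn from it. Here $\mathcal N(\cdot;\theta)$ is the Gaussian density with mean and covariance $\theta=(m,\Sigma)$, and $\mu$ is an arbitrary probability measure.

We assume that the family is indexed by its variances. That is, the first $n$ coordinates are conditionally independent, the index $v$ is the vector of their variances, and $D=[a,b]^n$ is a known cube. All other entries of $\lambda$ are unknown real analytic functions on $D$. For $n=1$ the correlations are unrestricted, and any analytic curve can be indexed in this way if the variance of its first coordinate has nonvanishing derivative. For $n=p$ the covariances are diagonal.

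Problem (1.1) was posed by Bruni and Koch [4], with applications such as cytofluorometry, where the size of the noise depends on the signal. They stated a uniqueness theorem for $C^1$ functions $\lambda$. They left the estimation problem for future work, observing that the set of candidates $(\lambda,\mu)$ need not be convex.

The obvious convex relaxation is to allow every mixing measure $\pi$ on a box of values of $\theta$. This destroys identifiability, because the kernel solves the heat equation; see Le, Bariletto, Rinaldo and Ho [9], who ask how structural knowledge could be used to restore consistent estimation. Nguyen and Nguyen [12] have moreover shown that the theorem of [4] is false as stated. In the scalar case they characterize the *prescribed* supports on which $\pi$ is unique, and these include every continuous graph $m=\gamma(v)$. In (1.1), however, the graph is unknown.

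We show that the relaxation becomes exact once a linear objective is added. For all large $L$, the only solution of

$$\text{maximize }\int \exp\Big(L\sum_{j\le n}\Sigma_{jj}+\sum_{j>n}\Sigma_{jj}\Big)\,d\pi\qquad\text{subject to}\qquad\int\mathcal N(\cdot;\theta)\,\pi(d\theta)=f \tag{1.2}$$

is the image of $\mu$ under $\lambda$. Thus the true model is the noisiest explanation of the data, and its competitors in the box may be completely arbitrary.

On the statistical side, the closest earlier results concern normal variance-mean mixtures [1], in which the mean is an affine function of the variance. For a proportional law, Belomestny and Panov [2] estimate the slope at the rate $N^{-1/2}$ by using a symmetry of $f$. For deconvolution with an unknown constant variance, the rates are logarithmic [11]. We find that a nonparametric analytic law can be learned at a polynomial rate, and we determine the exponent.

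Several ingredients have antecedents. Maximizing the noise variance is the idea behind Lindsay's moment estimator [10] and minimum trace factor analysis [14]. Dual certificates are standard for sparse measures [5], and convex programs over Gaussian mixing measures appear in [6] and [8]. Here the certificate must touch the objective along a whole manifold, and no sparsity or separation is assumed. Hermite moments are used as in [16], and the elimination of $\mu$ is in the spirit of functional differencing [3].

The mechanism is visible when $p=1$ and the true mean is zero. The function

$$h(m,v)=e^{Lv}\cosh(\sqrt{2L}\,m)=\mathbb E_{m,v}\cosh(\sqrt{2L}\,X)$$

has the same integral under every feasible $\pi$. It dominates $e^{Lv}$, with equality only at $m=0$.

Section 2 constructs such a solution of the heat equation along any analytic graph, and estimates how well the data determine its integral. Section 3 proves exact recovery, stability and the minimax theorem. Section 4 treats parametric laws, the mixing distribution, posterior means, computation and the role of the hypotheses.

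## 2. Notation and preliminary results

Fix $1\le n\le p$, $0<a<b$ and $R\ge\max(b,1/a)$. Let $V$ be the Euclidean space of pairs $\theta=(m,\Sigma)$ in which $\Sigma$ is symmetric with diagonal leading $n\times n$ block. Put $v_\theta=(\Sigma_{11},\dots,\Sigma_{nn})$ and

$$\Theta=\{\theta\in V:\ v_\theta\in D,\ \max_j|m_j|\le R,\ R^{-1}I\le\Sigma\le RI\}.$$

For $\pi$ in the set $\mathcal P(\Theta)$ of probability measures on $\Theta$, let $T\pi=\int\mathcal N(\cdot;\theta)\,\pi(d\theta)$. The integrand of (1.2) is denoted by $\varphi_L$, and $\Phi_L(\pi)=\int\varphi_L\,d\pi$. The letters $c,C$ denote positive constants that depend only on the fixed parameters of the statement at hand.

*Classes of functions.* Let $\mathbb D=\{v\in\mathbb C:|v-b|<b\}$. Let $W$ map $\mathbb D\setminus[a,b]$ conformally onto an annulus $1<|W|<\rho$, with $W(\bar v)=\overline{W(v)}$. For $0<\omega\le1$ define

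$$\Omega_\omega=[a,b]\cup\{|W|<\rho^\omega\}.$$

Thus $\Omega_1=\mathbb D$, and $\Omega_\omega$ shrinks to $[a,b]$ as $\omega\downarrow0$. We write $\|\cdot\|_\omega$ for the supremum norm on $\Omega_\omega^n$, taken entrywise.

For $B\ge2b$, let $\Lambda(\omega,B)$ be the set of maps $\lambda:D\to V$ with $v_{\lambda(v)}=v$ that extend holomorphically to $\Omega_\omega^n$ with $\|\lambda\|_\omega\le B$. This set is convex, and compact for locally uniform convergence. Every real analytic $\lambda$ indexed by its variances belongs to such a set. Let $\mathcal M(\omega,B)$ be the set of pairs $(\lambda,\mu)$ with $\lambda\in\Lambda(\omega,B)$, $\mu\in\mathcal P(D)$ and $\lambda(\operatorname{supp}\mu)\subset\Theta$.

By symmetry, $J=(W+W^{-1})/2$ extends across $[a,b]$. It maps $\Omega_\omega$ conformally onto the Bernstein ellipse with parameter $\rho^\omega$, and $[a,b]$ onto $[-1,1]$. The functions $t_k=(W^k+W^{-k})/2$ are the Chebyshev polynomials in $J$. With $t_\beta(v)=\prod_jt_{\beta_j}(v_j)$, every bounded holomorphic $u$ on $\Omega_\omega^n$ has the expansion ([15], Chapter 8, in each variable)

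$$u=\sum_\beta c_\beta t_\beta,\qquad |c_\beta|\le2^n\rho^{-\omega|\beta|}\|u\|_\omega,\qquad\|t_\beta\|_\tau\le\rho^{\tau|\beta|}\quad(0<\tau\le1). \tag{2.1}$$

*Caloric functions.* A function $h(\xi,v)$ is called caloric over an open set $U\subset\mathbb C^n$ if it is holomorphic on $\mathbb C^n\times U$ and $\partial_{\xi_j}^2h=2\partial_{v_j}h$ for each $j$. Examples are the heat polynomials $P_\alpha$ of [13], centered at $b$. They and the Hermite polynomials are defined by

$$\sum_\alpha P_\alpha(\xi,v)\frac{y^\alpha}{\alpha!}=\prod_je^{y_j\xi_j+y_j^2(v_j-b)/2},\qquad \mathrm{He}_\alpha(\xi)=P_\alpha(\xi,0).$$

The last $p-n$ coordinates are handled by exponential tilting. For $\eta$ in the grid $\mathcal G=\{0\}^n\times\{-\sqrt3,0,\sqrt3\}^{p-n}$, let $\xi_\eta(\theta)$ consist of the first $n$ entries of $m+\Sigma\eta$, and put

$$\ell_\eta(\theta)=\eta\cdot m+\tfrac12\eta^T\Sigma\eta,\qquad h^\eta(\theta)=e^{\ell_\eta(\theta)}h(\xi_\eta(\theta),v_\theta).$$

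Both $\ell_\eta$ and $\xi_\eta$ are linear in $\theta$. Since $e^{\eta\cdot x}\mathcal N(x;\theta)=e^{\ell_\eta(\theta)}\mathcal N(x;m+\Sigma\eta,\Sigma)$,

$$\mathbb E_\theta\big[e^{\eta\cdot X}\mathrm{He}_\alpha(X_1,\dots,X_n)\big]=P_\alpha^\eta(\theta). \tag{2.2}$$

*A distance.* For distributions $P,P'$ on $\mathbb R^p$ set

$$\mathsf d(P,P')=\sup_{\alpha,\eta}\Big|\int g_{\alpha,\eta}\,d(P-P')\Big|,\qquad g_{\alpha,\eta}(x)=\frac{e^{-|\alpha|^{2/3}}}{(b^{|\alpha|}\alpha!)^{1/2}}\,e^{\eta\cdot x}\,\mathrm{He}_\alpha(x_1,\dots,x_n).$$

In one dimension $\mathcal N(\cdot;\xi,v)\le\sqrt{b/a}\,\mathcal N(\cdot;\xi,b)$ for $v\in[a,b]$, and orthogonality of the Hermite polynomials gives

$$\frac{\mathbb E_{\xi,b}\mathrm{He}_k(X)^2}{b^kk!}=\sum_{l\le k}\binom kl\frac{(\xi^2/b)^l}{l!}\le e^{2|\xi|\sqrt{k/b}}.$$

Tilting by $2\eta$, we conclude that $\sum_{\alpha,\eta}\sup_\Theta\mathbb E_\theta g_{\alpha,\eta}^2<\infty$. Hence, if $P_N$ is the empirical distribution of $N$ independent observations from $T\pi$,

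$$\mathbb E\,\mathsf d(P_N,T\pi)^2\le C/N,\qquad \mathsf d(T\pi,T\pi')\le C\|\sqrt{T\pi}-\sqrt{T\pi'}\|_{L^2}. \tag{2.3}$$

Below, $\iota$ ranges over $\{0,1\}^n$, $e_j$ is the $j$th unit multi-index, and $\partial_j=\partial/\partial v_j$. The first lemma is classical for $n=1$ (see [7]). We include the proof because its estimate is needed afterwards.

**LEMMA 1.** *Let $\gamma:U\to\mathbb C^n$ and $u_\iota:U\to\mathbb C$ be bounded and holomorphic. There is exactly one caloric $h$ over $U$ with the Cauchy data $\partial_\xi^\iota h(\gamma(v),v)=u_\iota(v)$. On each compact subset of $\mathbb C^n\times U$,*

$$|h|\le C\max_\iota\sup_U|u_\iota|,$$

*where $C$ depends only on that subset, on $U$ and on a bound for $\gamma$.*

PROOF. Let $\psi(v)=\frac12\kappa^2\sum_jv_j+\chi(v)$, where $\kappa\ge0$ and $\chi$ is bounded and holomorphic. The present lemma uses only $\psi=0$. Write

$$h(\xi,v)=e^{\psi(v)}G(\xi-\gamma(v),v),\qquad G(z,v)=\sum_\alpha G_\alpha(v)\frac{z^\alpha}{\alpha!}.$$

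The heat equations become

$$G_{\alpha+2e_j}=(\mathcal D_jG)_\alpha:=(\kappa^2+2\partial_j\chi)G_\alpha+2\partial_jG_\alpha-2\sum_i(\partial_j\gamma_i)G_{\alpha+e_i}. \tag{2.4}$$

The right side involves only lower degrees, so the $G_\iota$ determine all coefficients. The operators $\mathcal D_j$ commute, by the symmetry of the second derivatives of $\gamma$ and $\chi$. By induction on the degree, the two prescriptions for $G_{\alpha+2e_i+2e_j}$ equal $(\mathcal D_i\mathcal D_jG)_\alpha$ and $(\mathcal D_j\mathcal D_iG)_\alpha$. Hence (2.4) is consistent.

Let $K\subset U$ be compact. Choose $r>0$ so that the closed $2r$-neighborhood of $K$, in the maximum norm, lies in $U$. Fix $k\ge1$ and, with $C_1$ a large constant, put

$$Q_k=C_1+(\kappa^2+C_1+C_1k)^{1/2}.$$

Suppose that holomorphic functions $F_\alpha$ satisfy, on the $r$-neighborhood of $K$,

$$|F_\iota|\le\epsilon_0Q_k^{|\iota|},\qquad|F_{\alpha+2e_j}-(\mathcal D_jF)_\alpha|\le\epsilon_1Q_k^{|\alpha|+2}\quad(|\alpha|\le k-2).$$

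We claim that

$$|F_\alpha|\le(\epsilon_0+k\epsilon_1)Q_k^k\quad\text{on }K,\qquad|\alpha|=k. \tag{2.5}$$

Let $M_l$ be the supremum of $|F_\alpha|$, $|\alpha|=l$, on the $r(1-l/k)$-neighborhood of $K$. By Cauchy's inequality, a coefficient of degree $l+2$ other than an $F_\iota$ is bounded on its own neighborhood by

$$(\kappa^2+C_1+C_1k)M_l+C_1M_{l+1}+\epsilon_1Q_k^{l+2}.$$

Since $(\kappa^2+C_1+C_1k)+C_1Q_k\le Q_k^2$, induction gives $M_l\le(\epsilon_0+l\epsilon_1)Q_k^l$. This proves (2.5).

Now take $\psi=0$, $F=G$, $\epsilon_1=0$ and $\epsilon_0=\max_\iota\sup|u_\iota|$. As $Q_k=O(\sqrt k)$, the majorant $\epsilon_0\sum_kQ_k^k\|z\|_1^k/k!$ converges for every $z$. $\square$

The next lemma is the key step. It shows that the solution of this ill-posed Cauchy problem stays above its boundary value over any prescribed distance, once $L$ is large.

**LEMMA 2.** *Let $D\subset K\subset U$, with $K$ compact and $U$ bounded and open, and let $Z\ge1$. Let $\gamma$ and $\chi$ be bounded and holomorphic on $U$ and real on $D$. Put $\psi=L\sum_jv_j+\chi$, and let $h$ have the Cauchy data $u_0=e^\psi$ and $u_\iota=0$, $\iota\ne0$, along $\gamma$. There are $L_0$ and $C$, depending only on $K$, $U$, $Z$ and bounds for $\gamma$ and $\chi$, such that for $L\ge L_0$ and $\|\xi-\gamma(v)\|_1\le Z$,*

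$$|h(\xi,v)|\le e^{CL},\qquad v\in K,\ \xi\in\mathbb C^n, \tag{2.6}$$

$$h(\xi,v)\ge e^{\psi(v)}\big(1+|\xi-\gamma(v)|^2\big),\qquad v\in D,\ \xi\in\mathbb R^n. \tag{2.7}$$

PROOF. Use the preceding notation with $\kappa=\sqrt{2L}$, so that $G_0=1$ and the other $G_\iota$ vanish. We compare $G$ with

$$A(z,v)=2^{-n}\sum_{\varepsilon\in\{-1,1\}^n}e^{\zeta^\varepsilon(v)\cdot z},\qquad\zeta_j^\varepsilon=\varepsilon_j(\kappa-\varepsilon\cdot\partial_j\gamma),$$

whose coefficients are $A_\alpha=2^{-n}\sum_\varepsilon(\zeta^\varepsilon)^\alpha$. We have $A_0=1$. For $\iota\ne0$ the leading terms cancel in the sum over $\varepsilon$, so $A_\iota=O(\kappa^{|\iota|-1})$.

For $\zeta=\zeta^\varepsilon$, the error made by the array $(\zeta^\alpha)$ in (2.4) is

$$(\zeta_j^2-\kappa^2-2\partial_j\chi+2\zeta\cdot\partial_j\gamma)\,\zeta^\alpha-2\partial_j(\zeta^\alpha).$$

The terms of order $\kappa^2$ and $\kappa$ in the parenthesis cancel, so it is $O(1)$. Also $\partial_j\zeta=O(1)$, and $|\zeta_i|\le Q_k$ if $C_1$ is large. Thus (2.5) applies to $F=G-A$ with $\epsilon_0=C/\kappa$ and $\epsilon_1=C\kappa^{-2}(1+k/\kappa)$. It gives, for $v\in K$,

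$$|G(z,v)-A(z,v)|\le\frac C\kappa\sum_{k\ge1}\Big(1+\frac k\kappa\Big)^2\frac{Q_k^k\|z\|_1^k}{k!}.$$

Here $Q_k\le\kappa+C+Ck/\kappa$. If $k\le12Z\kappa$, then $(1+k/\kappa)^2Q_k^k\le C\kappa^k$. If $k>12Z\kappa$ and $\kappa$ is large, then

$$Q_k^kZ^k/k!\le(3ZQ_k/k)^k\le(\tfrac14+C/\kappa)^k\le2^{-k}.$$

Therefore

$$|G(z,v)-A(z,v)|\le C\kappa^{-1}e^{\kappa\|z\|_1},\qquad v\in K,\ z\in\mathbb C^n,\ \|z\|_1\le Z. \tag{2.8}$$

This implies (2.6).

Let now $v\in D$ and $z\in\mathbb R^n$, with $\|z\|_1\le Z$. Then $G$ is real and all terms of $A$ are positive. The term whose signs agree with those of $z$ gives $A\ge ce^{\kappa\|z\|_1}$. By (2.8), $G\ge\frac c2e^{\kappa\|z\|_1}$ for large $\kappa$. Hence there is $M$, independent of $\kappa$, such that

$$G(z,v)\ge1+\tfrac14\kappa^2|z|^2 \tag{2.9}$$

whenever $\kappa\|z\|_1\ge M$.

On the complex ball $\|y\|_1\le2M$, the function $G(y/\kappa,v)-\prod_j\cosh y_j$ is $O(1/\kappa)$ by (2.8). It vanishes at $y=0$ together with its gradient, so it is $O(|y|^2/\kappa)$ by the Schwarz lemma. Since $\prod_j\cosh y_j\ge1+|y|^2/2$ for real $y$, (2.9) also holds for $\kappa\|z\|_1\le M$ when $\kappa$ is large. Taking $\kappa\ge2$ gives (2.7). $\square$

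The last lemma bounds the integral of a caloric function in terms of the mixture.

**LEMMA 3.** *Let $0<s<\omega\le1$, and let $h$ be caloric over $\Omega_\omega^n$. For $\pi,\pi'\in\mathcal P(\Theta)$ and $\eta\in\mathcal G$,*

$$\Big|\int h^\eta\,d(\pi-\pi')\Big|\le C\,\mathsf d(T\pi,T\pi')^s\max_\iota\|\partial_\xi^\iota h(0,\cdot)\|_\omega.$$

*If $\Omega_\omega$ is replaced by a disc $|v-b|<b'$ with $b'>b$, the same holds with $s=1$.*

PROOF. We may assume that the maximum is finite. Let $S_\iota u$ be the caloric function whose Cauchy datum of index $\iota$ at $\xi=0$ is $u$, the others being zero. By Lemma 1, $h=\sum_\iota S_\iota(\partial_\xi^\iota h(0,\cdot))$. It is thus enough to estimate

$$\mathcal L(u)=\int(S_\iota u)^\eta\,d(\pi-\pi').$$

Write $\mathsf d=\mathsf d(T\pi,T\pi')$. By Lemma 1, $|\mathcal L(u)|\le C_\tau\|u\|_\tau$ for each $\tau\in(0,1]$. In particular, $\mathcal L$ may be applied termwise to the series below.

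With $\alpha=2\beta+\iota$, comparison of Cauchy data shows that

$$S_\iota\big((v-b)^\beta\big)=2^{|\beta|}\beta!\,P_\alpha/\alpha!,$$

where $(v-b)^\beta=\prod_j(v_j-b)^{\beta_j}$. From (2.2) and the inequality $4^l\,l!^2\le(2l+1)!$ we obtain

$$|\mathcal L((v-b)^\beta)|\le C\,\mathsf d\,(1+|\beta|)^{n/2}e^{|\alpha|^{2/3}}b^{|\beta|}.$$

Summing the Taylor series of $u$ gives, for every $b'>b$,

$$|\mathcal L(u)|\le C_{b'}\,\mathsf d\,\sup\{|u(v)|:\max_j|v_j-b|<b'\}.$$

This is the last assertion of the lemma.

Choose $\tau>0$ with $s+\tau<\omega$. Since $W$ extends across $\partial\mathbb D$ by reflection, $|t_k|\le\rho^{(1+\tau)k}$ on a disc of some radius $b'>b$ about $b$. The two bounds for $\mathcal L$ therefore yield

$$|\mathcal L(t_\beta)|\le C\rho^{\tau|\beta|}\min(1,\mathsf d\rho^{|\beta|})\le C\,\mathsf d^s\rho^{(s+\tau)|\beta|}.$$

It remains to sum the series (2.1). $\square$

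## 3. Main results

Given $(\lambda,\mu)\in\mathcal M(\omega,B)$, let $\pi_0$ be the image of $\mu$ under $\lambda$, so that $f=T\pi_0$. Let $\Delta(\theta)=\theta-\lambda(v_\theta)$ be the deviation of $\theta$ from the true graph.

**THEOREM 1.** *There is $L_0$, depending only on $\Theta$, $\omega$ and $B$, such that for all $(\lambda,\mu)\in\mathcal M(\omega,B)$ and $L\ge L_0$, the measure $\pi_0$ is the unique maximizer of $\Phi_L$ on $\{\pi\in\mathcal P(\Theta):T\pi=f\}$.*

PROOF. Fix $0<s<\omega'<\omega$. Let $U=\Omega_\omega^n$, and let $K$ be the closure of $\Omega_{\omega'}^n$. Denote by $\operatorname{Av}$ the average over $\eta\in\mathcal G$. The grid was chosen so that

$$\bar\ell(\theta):=\operatorname{Av}\ell_\eta(\theta)=\sum_{j>n}\Sigma_{jj}.$$

For each $\eta$, let $h_\eta$ be the function of Lemma 2 with $\gamma=\xi_\eta\circ\lambda$ and $\chi=(\bar\ell-\ell_\eta)\circ\lambda$. Take $Z$ large enough for the lemma to cover all $\xi$ in $\xi_\eta(\Theta)$ and in the unit polydisc. Put $H=\operatorname{Av}(h_\eta)^\eta$.

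Then $H=\varphi_L$ wherever $\Delta=0$. By (2.7) and the linearity of $\ell_\eta$ and $\xi_\eta$, on $\Theta$ we have

$$H\ge\varphi_L\operatorname{Av}\big[e^{y_\eta}(1+|\xi_\eta(\Delta)|^2)\big],\qquad y_\eta=\ell_\eta(\Delta)-\bar\ell(\Delta).$$

The $y_\eta$ are bounded and have average zero. Since $e^y\ge1+y+cy^2$ for bounded $y$,

$$H\ge\varphi_L\Big(1+c\operatorname{Av}\big[y_\eta^2+|\xi_\eta(\Delta)|^2\big]\Big).$$

The last average is a positive definite quadratic form on the space $V_0=\{\theta\in V:v_\theta=0\}$, to which $\Delta$ belongs. Indeed, suppose that it vanishes at $\Delta=(m,\Sigma)$. Since $\ell_0=0$, all $\ell_\eta(\Delta)$ vanish. A quadratic polynomial vanishing on the grid is zero, so the last $p-n$ means and the trailing block of $\Sigma$ vanish. The equations $\xi_\eta(\Delta)=0$ then annihilate the first $n$ means and the off-diagonal block.

As $\varphi_L\ge1$, it follows that $H\ge\varphi_L+c|\Delta|^2$ on $\Theta$. For every $\pi\in\mathcal P(\Theta)$, therefore,

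$$c\int|\Delta|^2d\pi\le\int H\,d(\pi-\pi_0)+\Phi_L(\pi_0)-\Phi_L(\pi).$$

By (2.6) and Cauchy's inequality, the Cauchy data of $h_\eta$ at $\xi=0$ are at most $e^{CL}$ on $K$. Lemma 3, applied with $\omega'$, gives

$$c\int|\Delta|^2d\pi\le e^{CL}\mathsf d(T\pi,f)^s+\Phi_L(\pi_0)-\Phi_L(\pi). \tag{3.1}$$

Suppose that $T\pi=f$ and $\Phi_L(\pi)\ge\Phi_L(\pi_0)$. By (3.1), $\pi$ is carried by the graph of $\lambda$. For any polynomial $u$, Lemma 1 provides a caloric $h$ such that $h^0(\theta)=u(v_\theta)$ on this graph. By Lemma 3, $\int u(v_\theta)\,d\pi=\int u\,d\mu$. Hence $v_\theta$ has law $\mu$ under $\pi$, and $\pi=\pi_0$. $\square$

**REMARK.** Any two analytic models supported in $\Theta$ lie in a common class $\mathcal M(\omega,B)$. If they give the same density, Theorem 1 shows that $\mu=\mu'$ and that $\lambda=\lambda'$ $\mu$-almost everywhere.

The solution is stable under errors in both the constraint and the objective.

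**THEOREM 2.** *Let $0<s<\omega$. There are $L_0$ and $C$ with the following property. Let $(\lambda,\mu)\in\mathcal M(\omega,B)$, $L\ge L_0$ and $\pi\in\mathcal P(\Theta)$, and put*

$$\mathcal E=e^{CL}\mathsf d(T\pi,f)^s+C\big(\Phi_L(\pi_0)-\Phi_L(\pi)\big)_+ .$$

*Then $\int|\Delta|^2d\pi\le\mathcal E$. Moreover, for every bounded holomorphic $u$ on $\Omega_\omega^n$ and every entry $\Delta_i$ of $\Delta$,*

$$\Big|\int u(v_\theta)\,d\pi-\int u\,d\mu\Big|+\Big|\int u(v_\theta)\Delta_i\,d\pi\Big|\le\mathcal E\,\|u\|_\omega. \tag{3.2}$$

*If $\Omega_\omega$ is replaced throughout by a disc $|v-b|<b'$ with $b'>b$, one may take $s=1$.*

PROOF. The first assertion is (3.1). Fix $\eta$ and an index $\iota$ with $|\iota|\le1$. Let $h$ be the caloric function whose Cauchy datum of index $\iota$ along $\xi_\eta\circ\lambda$ is $ue^{-\ell_\eta\circ\lambda}$, the others being zero. By Lemma 1 and Taylor's formula, on $\Theta$,

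$$h^\eta(\theta)=u(v_\theta)\,\mathsf a(\Delta)+O(\|u\|_\omega|\Delta|^2),$$

where $\mathsf a=1+\ell_\eta$ if $\iota=0$, and $\mathsf a=(\xi_\eta)_j$ if $\iota=e_j$. Lemma 3, applied with some $\omega'\in(s,\omega)$, gives

$$\Big|\int u(v_\theta)\,\mathsf a(\Delta)\,d(\pi-\pi_0)\Big|\le C\|u\|_\omega\Big(\mathsf d(T\pi,f)^s+\int|\Delta|^2d\pi\Big).$$

We saw that $\ell_0=0$ and that the forms $\ell_\eta$, $(\xi_\eta)_j$ have no common zero in $V_0$ except the origin. The functions $\mathsf a$ thus span all affine functions on $V_0$, and (3.2) follows after enlarging $C$.

For the last assertion, take for $U$ and $K$ polydiscs of radii greater than $b$, and use the last assertion of Lemma 3. $\square$

We turn to estimation from $N$ independent observations with density $f$. Put $L_N=\log\log N$ and $\epsilon_N=N^{-1/2}\log N$, and define

$$\hat\pi\in\arg\max\{\Phi_{L_N}(\pi):\ \pi\in\mathcal P(\Theta),\ \mathsf d(T\pi,P_N)\le\epsilon_N\}, \tag{3.3}$$

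$$\hat\lambda\in\arg\min\Big\{\int|\theta-\lambda'(v_\theta)|^2\,\hat\pi(d\theta):\ \lambda'\in\Lambda(\omega,B)\Big\}. \tag{3.4}$$

If (3.3) is infeasible, $\hat\pi$ is arbitrary. The extrema exist by compactness, and the bounds below hold for every choice of them. Problem (3.3) is a linear program that uses neither $\omega$ nor $B$. Problem (3.4) is least squares over a convex set.

**THEOREM 3.** *Let $0<\omega\le1$ and $B\ge2b$.*

(i) *For every $r<\omega/4$,*

$$\lim_{N\to\infty}\ \sup_{\mathcal M(\omega,B)}\mathbb P\big(\|\hat\lambda-\lambda\|_{L^2(\mu)}>N^{-r}\big)=0.$$

(ii) *For every $r>\omega/4$ and every sequence of estimators $\tilde\lambda$,*

$$\liminf_{N\to\infty}\ \sup_{\mathcal M(\omega,B)}\mathbb P\big(\|\tilde\lambda-\lambda\|_{L^2(\mu)}>N^{-r}\big)\ge\tfrac12.$$

PROOF. (i) By (2.3), $\pi_0$ is feasible in (3.3) with probability at least $1-C/\log^2N$. On this event, $\mathsf d(T\hat\pi,f)\le2\epsilon_N$ and $\Phi_{L_N}(\hat\pi)\ge\Phi_{L_N}(\pi_0)$. For any $s<\omega$ and large $N$, Theorem 2 then applies to $\hat\pi$ with

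$$\mathcal E\le(\log N)^CN^{-s/2}. \tag{3.5}$$

Let $u=\hat\lambda-\lambda$. By (3.4), $\int|\Delta-u(v_\theta)|^2d\hat\pi\le\int|\Delta|^2d\hat\pi$. Hence, by (3.2),

$$\int|u(v_\theta)|^2d\hat\pi\le2\int u(v_\theta)\cdot\Delta\,d\hat\pi\le C\mathcal E\|u\|_\omega.$$

The holomorphic function $\sum_iu_i^2$ equals $|u|^2$ on $D$ and has norm at most $C\|u\|_\omega$. Applying (3.2) to it, we get

$$\|\hat\lambda-\lambda\|_{L^2(\mu)}^2\le C\mathcal E\,\|\hat\lambda-\lambda\|_\omega. \tag{3.6}$$

The last norm is at most $2B$, so it suffices to choose $s>4r$.

(ii) We may assume that $p=n=1$. The general case follows by appending independent coordinates with mean $0$ and variance $b$. We construct two models whose mean functions differ at Chebyshev degree $k$, while their mixtures agree on all Cauchy data of degree less than $2k$.

*The two models.* Let $\sigma$ be the probability measure on $[a,b]$ under which $J$ has the arcsine law. The $t_j$ are orthogonal in $L^2(\sigma)$. Let $k$ be large, let $\delta=b\rho^{-\omega k}$, and let $\Pi$ be the real span of $t_0,\dots,t_{2k-1}$. Write $\|\cdot\|_\infty$ for the supremum on $[a,b]$.

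For $u\in\Pi$ we have $\|u\|_\infty\le2\sqrt k\|u\|_{L^2(\sigma)}$, and $\|u\|_\tau\le\rho^{2k\tau}\|u\|_\infty$ by Bernstein's inequality. Since $\Omega_{1/k}$ contains the $c/k^2$-neighborhood of $[a,b]$, it follows that $\|\partial_v^lu\|_\infty\le C\,l!\,(Ck^2)^l\|u\|_\infty$. The operators in the proof of Lemma 3 are now

$$S_\iota u(\xi,v)=\sum_{l\ge0}\frac{\xi^{2l+\iota}}{(2l+\iota)!}(2\partial_v)^lu(v),\qquad\iota=0,1.$$

Thus, for any function $q$ with $\|q\|_\infty\le2$,

$$\delta^{-\iota}S_\iota u(\delta q(v),v)=q^\iota u+R_\iota^qu,\qquad\|R_\iota^qu\|_\infty\le Ck^{5/2}\delta^2\|u\|_{L^2(\sigma)}. \tag{3.7}$$

For $\beta\in\{0,\frac12\}$ put

$$w^0=1+\beta t_{2k},\qquad q^0=\frac{t_k}{1+\beta/2}.$$

Since $2t_kt_{2k}=t_k+t_{3k}$, both $w^0-1$ and $q^0w^0-t_k$ are orthogonal to $\Pi$. We seek $w=w^0+w^1$ and $q=q^0+q^1$, with $w^1,q^1\in\Pi$, such that for all $u\in\Pi$

$$\int S_0u(\delta q,v)\,w\,d\sigma=\int u\,d\sigma,\qquad\int S_1u(\delta q,v)\,w\,d\sigma=\delta\int ut_k\,d\sigma. \tag{3.8}$$

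By (3.7), these equations are equivalent to

$$\int uw^1d\sigma=-\int(R_0^qu)\,w\,d\sigma,\qquad\int uq^1w^0d\sigma=-\int uqw^1d\sigma-\int(R_1^qu)\,w\,d\sigma.$$

Given $(w^1,q^1)$ with supremum norms at most $1/4$, insert the corresponding $w$ and $q$ on the right. Solve the first equation for a new $w^1$. Then solve the second for a new $q^1$, using the new $w^1$ in its first term on the right.

Since $w^0\ge1/2$, this defines a continuous map. By (3.7), the new functions have $L^2(\sigma)$ norms at most $Ck^{5/2}\delta^2$, and hence supremum norms at most $Ck^3\delta^2=o(1)$. Brouwer's theorem gives a solution of (3.8) satisfying this bound.

Set $\lambda(v)=(\delta q(v),v)$ and $\mu=w\sigma$. Then $w\ge1/4$, and $u=1$ in (3.8) shows that $\mu$ has mass one. Moreover $\|\delta q\|_\infty\le R$, and

$$\|\delta q\|_\omega\le\delta\rho^{\omega k}+Ck^3\delta^3\rho^{2\omega k}=b+o(1)\le B.$$

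So the two values of $\beta$ give two models in $\mathcal M(\omega,B)$, and we mark the second by a prime. Since $q-q'=t_k/5+o(1)$ uniformly and $\mu,\mu'\ge\sigma/4$, every $\tilde\lambda$ satisfies

$$\max\big(\|\tilde\lambda-\lambda\|_{L^2(\mu)},\ \|\tilde\lambda-\lambda'\|_{L^2(\mu')}\big)\ge c\delta. \tag{3.9}$$

*Distance between the mixtures.* Let $\int g^2f\le1$, and put $h(\xi,v)=\int g(x)\mathcal N(x;\xi,v)\,dx$. Since $\mu\ge\sigma/4$, for each $0<b_1<b$ we have $f(x)\ge ce^{-x^2/(2b_1)}$, with $c$ independent of $k$. Locally uniformly on $\mathbb C\times\mathbb D$,

$$|\mathcal N(x;\xi,v)|^2\le Ce^{-x^2\operatorname{Re}(1/v)+C|x|}.$$

Now $\mathbb D$ is exactly the set where $\operatorname{Re}(1/v)>1/(2b)$. By the Cauchy–Schwarz inequality, $h$ is therefore caloric over $\mathbb D$, with local bounds independent of $g$ and $k$.

Fix a small $\tau>0$, and write $h=S_0u_0+S_1u_1$, where $\|u_\iota\|_{1-\tau}\le C$. By (2.1), each $u_\iota$ is the sum of an element of $\Pi$ and a remainder whose $\|\cdot\|_\tau$ norm is at most $C\rho^{-2k(1-2\tau)}$. The elements of $\Pi$ contribute equally under the two models, because the right sides of (3.8) do not depend on $\beta$. Lemma 1 bounds the contribution of the remainders. Taking the supremum over $g$,

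$$\int\frac{(f-f')^2}{f}\,dx\le C\rho^{-4k(1-2\tau)}.$$

Choose $k=\lceil\log N/(4(1-3\tau)\log\rho)\rceil$. The last integral is then $o(1/N)$, so the total variation distance between the laws of the two samples tends to zero. On the other hand, $\delta\ge cN^{-\omega/(4-12\tau)}$, so $\delta N^r\to\infty$ if $\tau$ is small. By (3.9), the events of success under the two models are disjoint for large $N$. One of them therefore has probability at most $\frac12+o(1)$ under its own model. $\square$

## 4. Additional results

(a) *Parametric laws.* Restrict (3.4) to a closed subset of $\Lambda(\omega,B)$ that contains $\lambda$ and on which

$$\|\lambda'-\lambda\|_\omega\le C\|\lambda'-\lambda\|_{L^2(\mu)}. \tag{4.1}$$

Inequality (3.6) still holds, and now gives $\|\hat\lambda-\lambda\|_\omega\le C\mathcal E$. The rate improves to $N^{-\omega/2+o(1)}$, with constants that may depend on $\mu$.

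For example, take the power laws $m=cv^\beta$, of the type considered in [4], with $(c,\beta)$ unknown in a compact subset of $(0,\infty)^2$. They depend on $(c,\beta)$ in a Lipschitz way in the supremum norm on $\mathbb D$. If $\mu$ is not a point mass, taking logarithms shows that (4.1) holds with $\omega=1$. Both parameters are thus estimated at the rate $N^{-1/2+o(1)}$.

For polynomial maps of bounded degree, (4.1) holds on every polydisc, provided that no nonzero polynomial of at most that degree vanishes on $\operatorname{supp}\mu$. Use (3.3) with a fixed $L\ge L_0$ and $\epsilon_N=tN^{-1/2}$. The case $s=1$ of Theorem 2 bounds the error in the coefficients by $CtN^{-1/2}$, with probability at least $1-C/t^2$.

(b) *The mixing distribution.* The minimax rate for $\pi_0$ over $\mathcal M(\omega,B)$, in the Wasserstein distance of order one, is $1/\log N$, and $\hat\pi$ attains it.

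For the upper bound, let $F$ be 1-Lipschitz on $V$ with $F(0)=0$. By the inequalities of Jackson and Bernstein, $F\circ\lambda$ is within $C/k$ on $D$ of a polynomial $u$ of degree $k$ with $\|u\|_\omega\le C^k$. Theorem 2 gives

$$\Big|\int F\,d(\hat\pi-\pi_0)\Big|\le\mathcal E^{1/2}+C/k+C^k\mathcal E.$$

By (3.5), it suffices to take for $k$ a small multiple of $\log N$.

For the lower bound, use the two models of Theorem 3. The function $(1-J^2)t_{2k}$ has Lipschitz constant at most $Ck$, and its integral against $\mu'-\mu$ tends to $1/8$. The two mixing measures are thus at distance at least $c/\log N$.

(c) *Posterior means.* Let $n=p$, which includes the scalar case. The posterior mean of $m_j$ under $\pi$ is $A_\pi/T\pi$, where $A_\pi(x)=\int m_j\mathcal N(x;\theta)\,d\pi$. For every $r<\omega/2$, with probability tending to one,

$$\int\Big|\frac{A_{\hat\pi}}{T\hat\pi}-\frac{A_{\pi_0}}{f}\Big|\,f\,dx\le N^{-r}.$$

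Indeed, for $|g|\le1$ the functions $\mathbb E_\theta g(X)$ and $m_j\mathbb E_\theta g(X)$ are holomorphic on $\mathbb C^n\times\mathbb D^n$, with local bounds independent of $g$. Expand them to first order in $\Delta$, and apply Theorem 2 with a slightly smaller $\omega$. This bounds $\|T\hat\pi-f\|_{L^1}$ and $\|A_{\hat\pi}-A_{\pi_0}\|_{L^1}$ by $C\mathcal E$. The integrand above is at most $|A_{\hat\pi}-A_{\pi_0}|+R|T\hat\pi-f|$, so (3.5) completes the proof. The Bayes denoiser is thus learned at a polynomial rate, although both the prior and the noise law are unknown.

(d) *Reduction to a finite program.* Cauchy's inequality for the generating function of the $P_\alpha$, on $|y_j|=\sqrt{\alpha_j/b}$, gives $|\mathbb E_\theta g_{\alpha,\eta}|\le Ce^{-c|\alpha|}$ on $\Theta$. The constraints with $|\alpha|>C\log N$ can therefore be dropped from (3.3) without losing the bound $\mathsf d(T\hat\pi,f)\le2\epsilon_N$.

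Moving $\pi_0$ to a $1/N$-net of $\Theta$ changes $\mathsf d$ by $O(1/N)$, by (2.3), and changes $\Phi_L$ by at most $e^{CL}/N$. Theorem 2 absorbs both errors. For fixed $p$, an estimator $\hat\pi$ satisfying (3.5) is thus given by a finite linear program of size polynomial in $N$.

(e) *Role of the hypotheses.* Let $p=1$. If the variance is allowed a turning point, analyticity does not give identifiability, as the Brownian construction of [12] shows. Let $\mathsf B$ be a standard Brownian motion, let $c>0$, and let $\tau$ be the first time at which $1-t=\frac12+c\mathsf B_t^2$. By the strong Markov property,

$$\mathcal N(x;0,1)=\mathbb E\,\mathcal N\big(x;\mathsf B_\tau,\tfrac12+c\mathsf B_\tau^2\big).$$

One density is thus a mixture along each of these parabolas. In particular, the constraint in (1.2) need not determine $\pi$ even when $f$ is a single Gaussian.

Theorem 1 also has the following partial converse.

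**PROPOSITION.** *Let $p=1$ and $L>0$. Suppose that $\pi$ maximizes $\Phi_L$ among the measures in $\mathcal P(\Theta)$ with the same mixture. Let $(m_*,v_*)$ be a point of $\operatorname{supp}\pi$ interior to $\Theta$. Then, in the rectangle $(-R,R)\times(a,v_*)$, the support of $\pi$ is locally contained in the graph of a $C^\infty$ function of $v$.*

PROOF. On $C(\Theta)$ consider the sublinear functional

$$F\mapsto\inf\Big\{\int h\,d\pi:\ h\ge F\text{ on }\Theta\Big\},$$

where $h$ ranges over the span of the heat polynomials. By the Hahn–Banach theorem, its value at $\varphi_L$ equals $\Phi_L(\pi')$ for some $\pi'\in\mathcal P(\Theta)$ that agrees with $\pi$ on this span. The mixtures $T\pi'$ and $T\pi$ have the same moments and sub-Gaussian tails, so they are equal. By maximality, there are combinations $h_k\ge\varphi_L$ of heat polynomials with $\int(h_k-\varphi_L)\,d\pi\to0$.

The infimum of $h_k$ on any fixed neighborhood of $(m_*,v_*)$ stays bounded. By the parabolic Harnack inequality, the $h_k$ are locally uniformly bounded in the rectangle. A subsequence converges there, locally uniformly, to a smooth solution $h\ge\varphi_L$ of the heat equation, with equality on $\operatorname{supp}\pi$.

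At a point of equality, $h-\varphi_L$ has a minimum. Hence $\partial_mh=0$ and $\partial_m^2h=2\partial_vh=2L\varphi_L>0$ there. The implicit function theorem, applied to $\partial_mh=0$, concludes the proof. $\square$

## 5. Concluding remarks

For analytic families indexed by their variances, the estimation problem of [4] can be solved by convex programming, with the optimal exponent. The two unknowns in (1.1) behave very differently: the kernel is learned at a polynomial rate and the mixing distribution at a logarithmic one. The factor $1/4$ in Theorem 3 comes from their interaction, since an oscillation of $\mu$ at degree $2k$ can conceal a change of $\lambda$ at degree $k$.

Three questions are not settled here. In the scalar case, analyticity suffices for exact recovery and $C^\infty$ regularity is necessary in the sense of the Proposition, but the exact condition is not identified. The factor $N^{o(1)}$ in Theorem 3 has not been determined. Finally, for $n\ge2$ the proofs use the conditional independence of the indexing coordinates, and we do not know whether it can be removed.

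## REFERENCES

[1] BARNDORFF-NIELSEN, O., KENT, J. and SØRENSEN, M. (1982). Normal variance-mean mixtures and $z$ distributions. *Internat. Statist. Rev.* **50** 145–159.

[2] BELOMESTNY, D. and PANOV, V. (2017). Semiparametric estimation in the normal variance-mean mixture model. arXiv:1705.07578.

[3] BONHOMME, S. (2012). Functional differencing. *Econometrica* **80** 1337–1385.

[4] BRUNI, C. and KOCH, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. *Ann. Probab.* **13** 1341–1357.

[5] DE CASTRO, Y. and GAMBOA, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* **395** 336–354.

[6] GIARD, R., DE CASTRO, Y. and MARTEAU, C. (2025). Gaussian mixture model with unknown diagonal covariances via continuous sparse regularization. arXiv:2509.12889.

[7] HILL, C. D. (1967). Parabolic equations in one space variable and the non-characteristic Cauchy problem. *Comm. Pure Appl. Math.* **20** 619–633.

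[8] LASSERRE, J.-B. (2024). Gaussian mixtures closest to a given measure via optimal transport. arXiv:2404.19378.

[9] LE, D., BARILETTO, N., RINALDO, A. and HO, N. (2026). Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597.

[10] LINDSAY, B. G. (1989). Moment matrices: Applications in mixtures. *Ann. Statist.* **17** 722–740.

[11] MATIAS, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **6** 271–292.

[12] NGUYEN, N. N. and NGUYEN, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

[13] ROSENBLOOM, P. C. and WIDDER, D. V. (1959). Expansions in terms of heat polynomials and associated functions. *Trans. Amer. Math. Soc.* **92** 220–266.

[14] SAUNDERSON, J., CHANDRASEKARAN, V., PARRILO, P. A. and WILLSKY, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* **33** 1395–1416.

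[15] TREFETHEN, L. N. (2013). *Approximation Theory and Approximation Practice.* SIAM, Philadelphia.

[16] WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
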